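# Environment Privacy in Multi-armed Bandits: Sharp Thresholds and Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The arms pulled by a bandit algorithm carry information about the environment it is learning. We determine how much of this information must be disclosed to reach a given regret, for multi-armed bandits and for linear bandits with an intercept on any finite arm set. As a function of the permitted leakage, the minimax regret is an infinite staircase. We find the exact position of every step, and its height up to a constant factor. The positions count chains of faces of the convex hull of the arms. With $K$ independent arms, the least leakage compatible with regret of order $\sqrt T$ is $\ln K+(K-1)\ln\log_2\ln T+o(1)$ nats.

We also obtain the cost of *environment privacy*, which Basu, Dimitrakakis and Tossou defined but did not analyse. Under the discrete metric we find the optimal privacy level up to an additive constant. Under any symmetric norm we find the $K$-armed minimax regret up to a factor $O((\ln 2K)^{2/3})$.

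## 1. Introduction

*Differential privacy* (Dwork et al., 2006) limits what the output of an algorithm says about any one record of its input.

**Definition 1 ($\epsilon$-Differential Privacy).** A randomised algorithm $\pi$ is $\epsilon$-DP if $\pi(E\mid x)\le e^\epsilon\pi(E\mid x')$ for every event $E$ and all inputs $x,x'$ that differ in one record.

In a bandit problem, a record is the outcome of one round and the output is the sequence of arms. This protects a person who appears once, and its cost is now well understood (Azize and Basu, 2022; Azize et al., 2025).

It offers much less when every round concerns the same person. Consider a recommender that learns the tastes of one user while a third party watches the recommendations. The secret is then the vector of mean rewards itself. For this situation, Basu, Dimitrakakis and Tossou (2019) proposed *environment privacy*. They stated regret lower bounds for their other three notions of privacy, but none for this one. To our knowledge its cost has remained unknown.

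Some disclosure is unavoidable, because a good policy ends up playing a good arm. The question is what else a learner has to reveal.

**Our Contribution.** We measure *leakage* by the largest mutual information between the environment and the action sequence. For each fixed leakage budget we determine the order of the minimax regret, including logarithmic factors (Theorem 1). With two arms the first steps are as follows.

- Below one bit, the regret is linear.
- From one bit to any budget below two bits, it is $\Theta(T^{2/3})$.
- At two bits it drops to $\Theta(T^{4/7}(\ln T)^{1/7})$.
- It next drops at $\log_26$ bits, to $\Theta(T^{8/15}(\ln T)^{1/5})$.

For a general arm set the $M$-th step is at $\ln Z(M)$ nats, where $Z(M)$ counts chains of $M$ nested faces that end in a vertex.

The exponents are those of batched bandits. However, a policy with small leakage may adapt in every round and disguise its choices with secret randomness. We show that neither helps. An observer who only counts pulls can reconstruct a whole chain of faces from *any* policy with low enough regret.

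The same attack gives the cost of environment privacy (Theorems 2–4). In dimension $d$, regret of order $\sqrt T$ is compatible with protecting the *entire* reward stream at level $\frac12\ln T+d\ln\ln\ln T+O(1)$, and this level is optimal. Table 1 summarises the results.

| Constraint | Setting | Result |
|---|---|---|
| Leakage in $[\ln Z(M),\ln Z(M+1))$ | fixed arm set | regret $\Theta(T^{\alpha_M}(\ln T)^{\beta_M})$ |
| Discrete metric, target regret $R$ | fixed arm set | $\epsilon=\ln\frac TR+d\ln\log_2\frac{\ln T}{\ln(R/\sqrt T)}+O(1)$ |
| Discrete metric, $\ln M<\epsilon/K<\ln(M+1)$ | many arms | regret $\tilde\Theta(K(T/K)^{\alpha_M})$ |
| Symmetric norm, $\kappa=K/\lVert\mathbf 1\rVert$ | all $K\le T$ | regret $\tilde\Theta\big(T\min\{1,\frac{\ln K}\epsilon\}+(KT^2\min\{1,\frac\kappa\epsilon\})^{1/3}+\sqrt{KT}\big)$ |

*Table 1: Privacy constraints and their costs. Here $\alpha_M=\frac{2^M}{2^{M+1}-1}$ and $\beta_M=\frac{2^{M-1}-1}{2^{M+1}-1}$.*

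Sections 2 and 3 give the model and the definitions. Section 4 describes two mechanisms, Section 5 states the bounds, and Section 6 compares them with earlier work. Appendices A and B contain the proofs.

## 2. Multi-armed Bandits

Let $\mathcal A\subset\mathbb R^d$ be a set of $K\ge2$ arms whose affine hull is $\mathbb R^d$. An *environment* $\nu$ assigns to each arm $a$ a distribution on $[0,1]$ whose mean $\mu(a)$ is an affine function of $a$. The ordinary *$K$-armed bandit* is the case where $\mathcal A$ is the vertex set of a simplex. Then $d=K-1$ and the means are unrestricted. We identify a Bernoulli environment with its mean function.

A policy $\pi$ may be randomised and may depend on the horizon $T$. In round $t$ it pulls an arm $a_t$ and sees an independent reward from that arm. Write $a^T=(a_1,\dots,a_T)$, and let $N_a$ be the number of pulls of $a$. The *gap* of $a$ is $\max\mu-\mu(a)$. The worst-case regret is
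$$\mathrm{Reg}(\pi)=\sup_\nu\ \mathbb E_\nu\sum_aN_a\,(\max\mu-\mu(a)).$$

A *face* is the intersection of $\mathcal A$ with a nonempty face of its convex hull, and $\mathcal A$ itself counts as a face. For nonempty $S\subseteq\mathcal A$, let $\langle S\rangle$ be the smallest face containing $S$. For each face $F$, fix an affine function $h_F:\mathcal A\to[0,1]$ that vanishes exactly on $F$. Let $c_0$ be the smallest positive value taken by these functions.

A *chain of length $M$* is a sequence of faces $F_1\supseteq\dots\supseteq F_M$, with repetitions allowed, in which $F_M$ is a vertex. Let $Z(M)$ be the number of such chains. Let $\Phi$ be the number of *complete flags*, that is, chains made of one face of each dimension $0,\dots,d$.

**Lemma 1 (Faces).**

(a) $Z$ is strictly increasing, and $Z(M)\sim\Phi M^d/d!$ as $M\to\infty$. For the $K$-armed bandit, $Z(M)=KM^{K-1}$.

(b) There is a constant $C_0$ such that $\max_{\langle S\rangle}h\le C_0\max_Sh$ for all nonempty $S$ and all affine $h$ that are nonnegative on $\langle S\rangle$. For the $K$-armed bandit, $C_0=1$.

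## 3. Environment Privacy in Bandits: Definitions

**Definition 2 (Environment Privacy).** Let $\rho$ be a pseudometric on environments. A policy is *$\epsilon$-private for $\rho$* if
$$\mathbb P_\nu(a^T)\le e^{\epsilon\rho(\nu,\nu')}\,\mathbb P_{\nu'}(a^T)\qquad\text{for all }\nu,\nu',a^T.$$

Basu et al. (2019) also list the generated outcomes as part of the output. The law of those outcomes is beyond the control of the policy, and its privacy loss grows linearly in $T$. We therefore take the output to be the actions, as in their definition of DP for bandits.

We study two kinds of $\rho$. For the discrete metric $\rho=\mathbb 1\{\nu\ne\nu'\}$ we say that the policy is *uniformly $\epsilon$-private*.

The second kind is $\rho=\|\mu-\mu'\|$ for a *symmetric norm* on $\mathbb R^K$. Such a norm is invariant under permutations and sign changes of the coordinates, and we normalise it by $\|e_1\|=1$. Put $\kappa=K/\|\mathbf 1\|$, which equals $K^{1-1/p}$ for the $\ell_p$ norm. Convexity and symmetry give
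$$\max\{\|x\|_\infty,\ \|x\|_1/\kappa\}\le\|x\|\le\|x\|_\infty K/\kappa.\tag{1}$$

**Definition 3 (Leakage).** The leakage of $\pi$ is $L(\pi)=\sup I(\nu;a^T)$, measured in nats. The supremum is over finitely supported priors on $\nu$.

**Lemma 2 (Leakage and Privacy).**

(a) If $\pi$ can produce at most $n$ action sequences, then $L(\pi)\le\ln n$.

(b) If $\pi$ is $\epsilon$-private for $\rho$ and the support of the prior has diameter at most $x$, then $I(\nu;a^T)\le\epsilon x$.

Our upper bounds on leakage all come from (a). Our leakage results therefore also hold for any measure that lies between $L(\pi)$ and the logarithm of the number of possible action sequences. Maximal leakage (Issa et al., 2020) is one example.

## 4. Mechanisms for Achieving Environment Privacy

Both mechanisms work in stages. Each stage pulls the active arms in a fixed order and uses only its own samples. Play stops at round $T$.

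**Mechanism 1 (Face Elimination).** The parameters are positive integers $n_1,\dots,n_M$ and reals $\ell_1,\dots,\ell_{M-1}\ge1$. Put $w_m=\sqrt{\ell_m/n_m}$ and $F_0=\mathcal A$. In stage $m$, pull each arm of $F_{m-1}$ exactly $n_m$ times and compute the empirical means.

- If $m<M$, let $S_m$ be the set of arms whose empirical mean is within $2w_m$ of the largest. Set $F_m=\langle S_m\rangle$.
- If $m=M$, let $F_M$ be the empirically best vertex in $F_{M-1}$, and play it from then on.

This is batched elimination (Perchet et al., 2016; Gao et al., 2019) with one change: the surviving set is rounded up to a face. The *$q$-mixed* version adds randomised response. With probability $q$ it ignores the rewards and plays the action sequence of a uniformly random chain.

**Lemma 3 (Face Elimination).** Mechanism 1 has leakage at most $\ln Z(M)$, and its regret is at most
$$Kn_1+\sum_{m<M}\left[2C_0Kn_{m+1}\frac{\sqrt{\ell_m}+\sqrt{\ln2K}}{\sqrt{n_m}}+\frac{4KTe^{-\ell_m}}{\sqrt{n_m}}\right]+2T\sqrt{\frac{\ln2K}{n_M}}.\tag{2}$$
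The $q$-mixed version has additional regret at most $qT$ and is uniformly $\ln(Z(M)/q)$-private. This privacy guarantee holds even between two arbitrary reward tables.

**Mechanism 2 (Noisy Elimination and Selection).** This mechanism is for the $K$-armed bandit under a symmetric norm. Replace each reward $r$ by a Bernoulli$(r)$ bit, and put
$$\ell=\ln2K,\qquad D=\min\Big\{1,\max\big\{64\ell\kappa/\epsilon,\sqrt{K\ell/T}\big\}\Big\},\qquad M=\lfloor\log_2(1/D)\rfloor.$$

1. For $m=1,\dots,M$, let $w_m=2^{-m}$ and $\ell_m=2\ell+2(M-m)$. Pull each active arm $n_m=\lceil4\ell_m/w_m^2\rceil$ times. Add independent Laplace noise of scale $w_m/(2\ell_m)$ to each empirical mean. Keep the arms whose noisy mean is within $2w_m$ of the largest.
2. Pull each survivor $n=\lceil(T\sqrt\ell/(KD))^{2/3}\rceil$ times, obtaining empirical means $\hat\mu$. Let $\gamma=\min\{\epsilon/8,n\}$. Draw a survivor with probability proportional to $e^{\gamma\hat\mu(a)}$, and play it from then on.

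The last step is the exponential mechanism of McSherry and Talwar (2007).

**Lemma 4 (Noisy Elimination).** Let $T\ge K$. Mechanism 2 is $\epsilon$-private for $\rho=\|\mu-\mu'\|$. Its regret is at most a universal constant times $T\ell/\epsilon+\sqrt{KT\ell}+(KT^2D\ell)^{1/3}$.

## 5. Regret Bounds for Environment-private Bandits

**What Pull Counts Reveal.** A policy with regret $R$ cannot pull an arm of gap $\Delta$ much more than $R/\Delta$ times. If $\Delta\gg R/T$, it also cannot pull that arm much fewer than $1/\Delta^2$ times, since the arm might be the best one. The counts therefore separate gaps $\Delta$ and $\Delta'$ whenever $R/\Delta\ll1/\Delta'^2$.

To make this precise we use a change of measure restricted to events with few pulls. Huang et al. (2026) use a localised inequality of the same kind.

**Lemma 5 (Restricted Change of Measure).** Let $\mu,\mu'$ be Bernoulli environments with means in $[1/4,3/4]$ that differ only on a set $S$, and there by at most $x$. Let $B$ be an event on which the arms of $S$ are pulled at most $n$ times in total. Then
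$$\mathbb P_\mu(B)\le\sqrt{\mathbb P_{\mu'}(B)}\;e^{3nx^2}.$$

Put $\delta_0=c_0/12$. Write $\varphi_n(p)=(1-p)\ln n-H(p)$, where $H$ is the binary entropy.

**Lemma 6 (Chain Reconstruction).** There is a constant $C_1$, depending only on $\mathcal A$, with the following property. Let $\mathrm{Reg}(\pi)\le R$ and $\lambda\ge1$. Suppose the scales $\Delta_1,\dots,\Delta_J$ satisfy
$$\Delta_1\le\delta_0,\qquad\Delta_{m+1}\le\Delta_m/2,\qquad\Delta_J\ge\lambda R/T.$$
To a chain $c=(F_1,\dots,F_J)$ associate the Bernoulli environment $\mu_c=\frac12-\sum_m\Delta_mh_{F_m}$. Under every $\mu_c$, the estimator
$$\hat F_m=\langle\{a:N_a>\lambda R/\Delta_m\}\rangle\quad(m<J),\qquad\hat F_J=\{a:N_a>T/2\}$$
returns $c$ except with probability at most
$$p=C_1\left[\frac1\lambda+\sum_{m<J}\sqrt{\frac R{T\Delta_{m+1}}}\,\exp\Big(\frac{C_1\lambda R\Delta_{m+1}^2}{\Delta_m}\Big)\right].\tag{3}$$
If $p\le1/2$, then $L(\pi)\ge\varphi_{Z(J)}(p)$. If in addition $\pi$ is uniformly $\epsilon$-private, then $\mathrm{Reg}(\pi)\ge c_0TZ(J)e^{-\epsilon}/16$.

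*Proof Sketch.* Low regret keeps the heavily pulled arms inside $F_m$. If they lay in a smaller face, we could tilt the means about that face until a neglected arm became better than all of them. The policy would not notice the tilt. ∎

For the $K$-armed bandit we also need a version with universal constants.

**Lemma 7 (Arm-by-arm Reconstruction).** Let $M\ge1$, $\sqrt{K/T}<D\le1/4$ and $0<\eta\le10^{-4}$. Suppose that $\mathrm{Reg}(\pi)\le\eta\frac KD(TD^2/K)^{\alpha_M}$. Then some prior on Bernoulli environments in $[\frac12-D,\frac12]^K$ has
$$I(\nu;a^T)\ge(K-1)\,\varphi_{M+1}(4\sqrt\eta).$$

### 5.1 Minimax Regret under a Leakage Budget

**Theorem 1 (The Staircase).** Fix $\mathcal A$ and $L\ge0$, and let $T\to\infty$. The infimum of $\mathrm{Reg}(\pi)$ over policies with $L(\pi)\le L$ is
$$\begin{cases}\Theta(T)&\text{if }L<\ln Z(1),\\[2pt] \Theta\big(T^{\alpha_M}(\ln T)^{\beta_M}\big)&\text{if }\ln Z(M)\le L<\ln Z(M+1).\end{cases}$$
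The constants depend only on $\mathcal A$ and $L$.

No bounded budget allows regret of order $\sqrt T$. We next find how fast the budget has to grow.

### 5.2 Minimax Regret under Uniform Privacy

Among policies with regret at most $R$, let $L^*(R)$ be the infimum of the leakage and $\epsilon^*(R)$ the infimum of the uniform privacy level.

**Theorem 2 (The Privacy–Regret Frontier).** Fix $\mathcal A$. There is a constant $C$ such that the following holds uniformly over $C\sqrt T\le R\le T/C$. With $m^*=\log_2\frac{\ln T}{\ln(R/\sqrt T)}$,
$$L^*(R)=d\ln m^*+O(1),\qquad\epsilon^*(R)=\ln\frac TR+d\ln m^*+O(1).$$
Moreover, if $m^*\to\infty$, then
$$L^*(R)=d\ln m^*+\ln\frac\Phi{d!}+o(1).$$

In particular, for the $K$-armed bandit with $K$ fixed and $C\sqrt T\le R\le\sqrt T(\ln T)^{O(1)}$,
$$L^*(R)=\ln K+(K-1)\ln\log_2\ln T+o(1).$$

With many arms the term $\ln(T/R)$ becomes negligible, and the staircase appears in $\epsilon$ itself.

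**Theorem 3 (Many Arms).** Let $M\ge1$ and $\ln M<b<\ln(M+1)$. There are $c,C,K_0>0$, depending only on $b$, such that the following holds for $K\ge K_0$ and $K\le T\le e^{cK}$. The minimax regret of uniformly $bK$-private policies for the $K$-armed bandit lies between
$$cK(T/K)^{\alpha_M}\qquad\text{and}\qquad CK(T/K)^{\alpha_M}\sqrt{\ln T}.$$

### 5.3 Minimax Regret under a Norm

**Theorem 4 (Symmetric Norms).** Consider the $K$-armed bandit with $T\ge K$, any symmetric norm and any $\epsilon>0$. Put
$$\Psi=T\min\Big\{1,\frac{\ln K}\epsilon\Big\}+\Big(KT^2\min\Big\{1,\frac\kappa\epsilon\Big\}\Big)^{1/3}+\sqrt{KT}.$$
The minimax regret of $\epsilon$-private policies lies between $c\Psi$ and $C(\ln2K)^{2/3}\Psi$, where $c,C>0$ are universal.

### 5.4 Discussion

Consider a planner who is told the environment. The planner can achieve zero regret with leakage $\ln Z(1)$, and regret $R$ at uniform privacy level $\ln(T/R)+O(1)$. The term $d\ln m^*$ in Theorem 2 is thus the price of having to learn.

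Under a norm, the planner's regret is of the order of the first term of $\Psi$. The learner's regret can be polynomially larger than that term plus the non-private regret. Take the supremum norm, $T\ge K^3$ and $\epsilon=\sqrt{T/K}$. Both of those quantities are then $\tilde O(\sqrt{KT})$, while every private learner has regret $\Omega(K^{5/6}\sqrt T)$.

## 6. Existing Bounds for Non-private and Private Bandits

**Non-private Bandits.** The exponents $\alpha_M$ are known from bandits with few batches (Perchet et al., 2016; Gao et al., 2019). Cesa-Bianchi et al. (2013) showed that $O(\ln\ln T)$ stages suffice for nearly minimax regret. Simchi-Levi and Xu (2019) found phase transitions under a switching budget. Our elimination schedules follow these works, with stage-dependent confidence levels as in Auer and Ortner (2010). Lower bounds for batches or switches constrain the form of the policy, and they do not apply under a leakage budget.

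The closest information bound is due to Huang et al. (2026). They threshold the pull counts once and show that nearly minimax regret forces $\Omega(K)$ bits of mutual information. Lemmas 6 and 7 carry this idea to many scales and to general arm sets. This yields the exact thresholds, and it shows that the required information is unbounded in $T$.

Guo et al. (2022) estimate gaps from the actions of two specific algorithms, and observe that explore-then-commit defeats such estimation. Lemma 6 recovers coarser information, but it applies to every policy with regret $o(T^{2/3})$. List replicability (Chen et al., 2025) counts the likely action sequences under *one* environment, whereas leakage concerns their variation *across* environments.

**Private Bandits.** By group privacy, an $\epsilon_0$-DP policy is uniformly $T\epsilon_0$-private. Regret $O(\sqrt T)$ requires $\epsilon_0=\Omega(T^{-1/2})$ (Azize and Basu, 2022; Luu, 2026). This route therefore certifies only a level of order $\sqrt T$, while the optimal level is logarithmic by Theorem 2.

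Luu (2026) determines the minimax regret under joint DP up to logarithmic factors. Replacing $\epsilon$ by $\epsilon/T$ in that paper's rate for pure privacy gives our rate for the supremum norm, up to logarithms. That paper also combines coarse elimination with finer selection, and its lower bound uses pull counts relative to an anchor arm. Theorem 4 is the counterpart for environment privacy. It covers all symmetric norms and loses no factor of $\ln T$.

Definition 2 is an instance of metric privacy (Chatzikokolakis et al., 2013). Wang and Hegde (2019) protect reward functions in Q-learning with a related notion. We know of no earlier version of Theorems 1–3.

## 7. Discussion and Future Work

For a fixed arm set, the trade-off between regret and disclosure is governed by the face lattice of its convex hull. A deterministic policy attains the optimal order of regret at every fixed leakage budget.

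Several questions remain. Theorem 3 leaves a factor $\sqrt{\ln T}$, and Theorem 4 a factor $(\ln2K)^{2/3}$. The constants in Theorems 1 and 2 depend on the geometry of $\mathcal A$, so these results do not extend directly to infinite arm sets. We have also assumed a known horizon and stochastic rewards.

## Appendix A. Proofs of Sections 2–4

### Proof of Lemma 1

(a) Let $z_j$ be the number of chains of length $j$ without repetitions. Choosing how often each face is repeated gives
$$Z(M)=\sum_{j=1}^{d+1}z_j\binom{M-1}{j-1}.$$
Here $z_2>0$ and $z_{d+1}=\Phi$, which gives monotonicity and the asymptotics. In a simplex, a chain is specified by its last vertex and, for each other arm, the first of the $M$ faces that omits it.

(b) The barycentre $x$ of $S$ lies in the relative interior of $\mathrm{conv}\langle S\rangle$, because any face of the hull that contains $x$ contains $S$. So for each $a\in\langle S\rangle$ we can write $x=\theta a+(1-\theta)y$, with $\theta>0$ and $y\in\mathrm{conv}\langle S\rangle$. Then $h(a)\le h(x)/\theta\le\max_Sh/\theta$. There are finitely many pairs $(S,a)$, so one constant serves for all of them. In a simplex, $\langle S\rangle=S$. ∎

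### Proof of Lemma 2

Part (a) holds because mutual information is at most the entropy of $a^T$. In (b), each $\mathbb P_\nu(a^T)$ is at most $e^{\epsilon x}$ times its average under the prior. Mutual information is the expected logarithm of this ratio. ∎

### Proof of Lemma 3

**Step 1: Privacy.** The chain $(F_1,\dots,F_M)$ determines the actions, so Lemma 2(a) applies. In the mixed version, each possible action sequence has probability in $[q/Z(M),1]$, whatever the rewards are. Mixing adds at most $qT$ to the regret.

**Step 2: One stage.** For the analysis, let all stages run to completion, even beyond round $T$. Let $e_m$ be the largest estimation error in stage $m$, and put $\mu_m^*=\max_{F_m}\mu$. For $m<M$ we claim that
$$\mu^*_{m-1}-\mu^*_m\le2e_m\mathbb 1\{e_m>w_m\},\qquad\mu^*_{m-1}-\min_{F_m}\mu\le2C_0(w_m+e_m).\tag{4}$$

If $e_m\le w_m$, the best arm of $F_{m-1}$ survives. In any case the empirical leader survives, and its mean is within $2e_m$ of $\mu^*_{m-1}$. This proves the first inequality.

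The affine function $\mu^*_{m-1}-\mu$ is nonnegative on $F_m\subseteq F_{m-1}$ and at most $2w_m+2e_m$ on $S_m$. Lemma 1(b) gives the second inequality.

Finally, $\mu^*_{M-1}-\mu^*_M\le2e_M$, since $\mu$ attains its maximum over a face at a vertex.

**Step 3: Summation.** By (4), the sum of the gaps of the first $T$ pulls is at most
$$Kn_1+\sum_{m<M}2C_0Kn_{m+1}(w_m+e_m)+T(\mu^*_0-\mu^*_M).$$
The sub-Gaussian maximal inequality gives $\mathbb Ee_m\le\sqrt{\ln(2K)/n_m}$. Hoeffding's inequality gives $\mathbb P(e_m>x)\le2Ke^{-2n_mx^2}$. Integrating this tail and using $\ell_m\ge1$,
$$\mathbb E\big[e_m\mathbb 1\{e_m>w_m\}\big]\le\frac{2Ke^{-2\ell_m}(1+\sqrt{\ell_m})}{\sqrt{n_m}}\le\frac{2Ke^{-\ell_m}}{\sqrt{n_m}}.$$
Telescoping $\mu_0^*-\mu_M^*$ now gives (2). ∎

### Proof of Lemma 4

**Step 1: Differentiating in the means.** Let $g$ be a positive function of independent bits $X_j$, each of which is a sample of some arm. Put $f(\mu)=\mathbb E_\mu g(X)$, and let $X^j$ be $X$ with bit $j$ flipped. The expectation is affine in the parameter of each bit, so
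$$|\partial_af|\le\mathbb E\sum_{j\text{ sampled from }a}|g(X^j)-g(X)|.\tag{5}$$

**Step 2: Privacy.** The actions are a function of the noisy means and the selected arm. Every stage uses fresh bits. Hence the joint density of these quantities is a product of conditional densities, each of the form $f$.

For a noisy mean in stage $m$, the function $g$ is a Laplace density. Flipping one bit multiplies it by a factor in $[e^{-h},e^h]$, where $h=2\ell_m/(n_mw_m)\le1$. By (5) and $e^h-1\le2h$, we have $|\partial_a\ln f|\le4\ell_m2^m$.

Now $\sum_m\ell_m2^m\le8\ell2^M$. If $M\ge1$, then $D\ge64\ell\kappa/\epsilon$. By (1), the elimination stages therefore change the log-density by at most
$$\frac{32\ell}D\|\mu-\mu'\|_1\le\frac\epsilon2\|\mu-\mu'\|.$$
If $M=0$ there are no such stages.

For the selection, let $\sigma_a(X)$ be the probability of drawing $a$, and put $h=\gamma/n\le1$. Flipping a bit of arm $b$ multiplies $\sigma_a$ by
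$$\frac{e^{\pm h\mathbb 1\{a=b\}}}{1+\sigma_b(e^{\pm h}-1)}.$$
This factor differs from one by at most $e^h-1$ if $b=a$, and by at most $\sigma_b(e^h-1)$ otherwise. By (5),
$$\sum_b|\partial_b\ln f|\le2n(e^h-1)\le4\gamma\le\epsilon/2.$$
The selection thus contributes at most $\frac\epsilon2\|\mu-\mu'\|_\infty$. Together with (1), this proves privacy.

**Step 3: Regret of the elimination.** The inequalities (4) hold for the noisy estimates in every stage $m\le M$, with $C_0=1$. For $x\ge1$, the Hoeffding and Laplace tails give
$$\mathbb P(e_m>xw_m)\le K\big(2e^{-2\ell_mx^2}+e^{-\ell_mx}\big)\le2Ke^{-\ell_mx}.$$
Therefore
$$\mathbb E\big[e_m\mathbb 1\{e_m>w_m\}\big]\le4Kw_me^{-\ell_m}=w_me^{-2(M-m)}/K,$$
and in particular $\mathbb Ee_m\le2w_m$.

Since $2^{-M}<2D$, losing good arms costs $T\,\mathbb E(\mu_0^*-\mu_M^*)=O(TD/K)$. This is $O(T\ell/\epsilon+\sqrt T)$, because $\kappa\le K$ and $\ell\le K$. The remaining cost of the stages is $O(\sum_mKn_mw_m)$. It is zero if $M=0$, and otherwise it is $O(K\ell/D)=O(\sqrt{KT\ell})$.

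**Step 4: Regret of the selection.** By (4), the expected range of the survivors' means is $O(D)$. This also holds for $M=0$, since then $D>1/2$. Sampling the survivors costs a further $O(KnD)$.

The exponential mechanism loses at most $\ln K/\gamma$ in expected empirical mean. Relative to the best survivor, the selected arm therefore loses in expectation at most
$$\min\big\{1,\,2\sqrt{\ell/n}+\ell/\gamma\big\}=O\big(\sqrt{\ell/n}+\ell/\epsilon\big)$$
per round. By the choice of $n$, both $KnD$ and $T\sqrt{\ell/n}$ are $O((KT^2D\ell)^{1/3})$. ∎

## Appendix B. Proofs of Section 5

### Proof of Lemma 5

Let $W$ be the likelihood ratio of the observed history under $\mu$ relative to $\mu'$. The policy's factors cancel, so $W$ is a product of $T$ reward likelihood ratios. Put
$$\chi_a=\frac{(\mu(a)-\mu'(a))^2}{\mu'(a)(1-\mu'(a))}\le6x^2\,\mathbb 1\{a\in S\}.$$
Under $\mu'$, given the past and $a_t$, the square of the $t$-th factor has mean $1+\chi_{a_t}$. So $W^2/\prod_t(1+\chi_{a_t})$ has mean one, and $\mathbb E_{\mu'}[W^2\mathbb 1_B]\le e^{6nx^2}$. Apply Cauchy–Schwarz to $\mathbb P_\mu(B)=\mathbb E_{\mu'}[W\mathbb 1_B]$. ∎

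### Proof of Lemma 6

Fix a chain $c$ with $F_J=\{v\}$, and put $U_m=\{a:N_a>\lambda R/\Delta_m\}$.

**Step 1: The gaps.** The function $\mu_c$ takes values in $[1/3,1/2]$, and $\mu_c(v)=1/2$. An arm outside $F_m$ has gap at least $c_0\Delta_m$. For $m<J$, an arm inside $F_m$ has gap at most $\sum_{j>m}\Delta_j\le2\Delta_{m+1}$.

**Step 2: The heavily pulled arms lie in $F_m$.** Let $G$ be the event that the sum of the gaps of all pulls is below $c_0\lambda R/2$. By Markov's inequality, $G$ fails with probability at most $2/(c_0\lambda)$.

On $G$ we have $U_m\subseteq F_m$. We also have $N_v>T/2$, because every other arm has gap at least $c_0\lambda R/T$. For $m<J$ the threshold $\lambda R/\Delta_m$ is at most $T/2$, so $v\in U_m$.

**Step 3: They lie in no smaller face.** Suppose $G$ holds and the estimator is wrong. Then there are $m<J$ and a face $E$ with $v\in E\subsetneq F_m$ for which the event
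$$B=\{U_m\subseteq E,\ N_v>T/2\}$$
occurs. Fix such a pair $(m,E)$ and consider
$$\mu'=\mu_c+\frac{3\Delta_{m+1}}{c_0}h_E.$$
This function is affine, takes values in $[1/4,3/4]$, and equals $\mu_c$ on $E$. By Step 1, every arm of $F_m\setminus E$ has mean at least $\frac12+\Delta_{m+1}$ under $\mu'$. So $v$ has gap at least $\Delta_{m+1}$ under $\mu'$, and $\mathbb P_{\mu'}(B)\le2R/(T\Delta_{m+1})$.

On $B$, the arms outside $E$ are pulled at most $K\lambda R/\Delta_m$ times. Lemma 5 gives
$$\mathbb P_{\mu_c}(B)\le\sqrt{\frac{2R}{T\Delta_{m+1}}}\exp\Big(\frac{27K\lambda R\Delta_{m+1}^2}{c_0^2\Delta_m}\Big).$$
A union bound over $m$ and the finitely many faces proves (3).

**Step 4: Consequences.** Fano's inequality for a uniformly random chain gives the leakage bound.

For the last claim, choose a vertex $v$ at which at most half of the chains end, and let $\mu_0=(1-h_{\{v\}})/2$. For each chain $c$ that ends elsewhere, consider the event that the estimator returns $c$. These events are disjoint. By uniform privacy, each has probability at least $e^{-\epsilon}/2$ under $\mu_0$. On each of them, an arm of gap at least $c_0/2$ is pulled more than $T/2$ times. The regret under $\mu_0$ is therefore at least $\frac{Z(J)}2\cdot\frac{e^{-\epsilon}}2\cdot\frac{c_0T}4$. ∎

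### Proof of Lemma 7

**Step 1: The prior.** Put $r=\frac KD(TD^2/K)^{\alpha_M}$ and $u=K/r<D$. For $1\le m\le M+1$ let $\Delta_m=u(D/u)^{2^{1-m}}$. These scales decrease. Using $\alpha_M(2-2^{-M})=1$, they satisfy
$$\Delta_1=D,\qquad\Delta_{m+1}^2=u\Delta_m,\qquad\Delta_{M+1}=r/T.$$
Arm $K$ has mean $1/2$. Each arm $i<K$ has mean $\frac12-\Delta_{c_i}$, where the $c_i$ are independent and uniform on $\{1,\dots,M+1\}$.

For $m\le M$ put $t_m=\sqrt\eta\,r/(K\Delta_m)$. These thresholds increase and are at most $T/2$. Estimate $c_i$ by $\hat c_i=1+\#\{m\le M:N_i>t_m\}$.

**Step 2: Overestimates.** Each arm with $\hat c_i>c_i$ contributes more than $\sqrt\eta\,r/K$ to the regret. The expected number of such arms is at most $\sqrt\eta K\le2\sqrt\eta(K-1)$.

**Step 3: Underestimates.** Fix all the labels and suppose $c_i=m+1$. Then $\hat c_i<c_i$ is the event $N_i\le t_m$. If the mean of arm $i$ is raised to $\frac12+\Delta_{m+1}$, this event has probability at most $2\eta r/(T\Delta_{m+1})\le2\eta$. Since $t_m\Delta_{m+1}^2=\sqrt\eta$, Lemma 5 bounds its original probability by $\sqrt{2\eta}\,e^{12\sqrt\eta}\le2\sqrt\eta$.

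**Step 4: Information.** The error probabilities $p_i=\mathbb P(\hat c_i\ne c_i)$ have average at most $4\sqrt\eta$. By independence of the labels and Fano's inequality,
$$I(\nu;a^T)\ge\sum_iI(c_i;\hat c_i)\ge\sum_i\varphi_{M+1}(p_i).$$
The function $\varphi_{M+1}$ is convex, and it decreases on $[0,1/2]$. Jensen's inequality completes the proof. ∎

### Proof of Theorem 1

**Step 1: Below the first threshold.** Suppose $\mathrm{Reg}(\pi)\le\eta T$. Apply Lemma 6 with $J=1$, $\Delta_1=\delta_0$ and $\lambda=\delta_0/\eta$. Then $p=O(\eta)$. If $L<\ln Z(1)$, a small enough constant $\eta$ forces $L(\pi)>L$. A constant policy gives the upper bound.

**Step 2: The scales.** Now let $\ln Z(M)\le L<\ln Z(M+1)$, and put $r=T^{\alpha_M}(\ln T)^{\beta_M}$. Equivalently, $r^{4-2^{1-M}}=T^2(\ln T)^{1-2^{1-M}}$. For $m\le M$ let $u_m=((\ln T)/r)^{1-2^{1-m}}$. Then
$$u_1=1,\qquad u_{m+1}^2=u_m\frac{\ln T}r,\qquad u_M=\frac{r^3}{T^2}.\tag{6}$$

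**Step 3: Upper bound.** Run Mechanism 1 with $n_m=\lceil r/u_m\rceil$ and $\ell_m=\ln T$. By (6), each of $n_1$, $n_{m+1}\sqrt{\ell_m/n_m}$ and $T/\sqrt{n_M}$ is $O(r)$. Also $Te^{-\ell_m}=1$. Lemma 3 gives regret $O(r)$ and leakage at most $\ln Z(M)\le L$.

**Step 4: Lower bound.** Suppose $\mathrm{Reg}(\pi)\le R=\eta r$, where
$$\sqrt\eta\le\delta_0\qquad\text{and}\qquad C_1\delta_0\sqrt\eta\le\alpha_M-\tfrac12.$$
Apply Lemma 6 with
$$J=M+1,\qquad\lambda=\eta^{-1/2},\qquad\Delta_m=\delta_0u_m\ \ (m\le M),\qquad\Delta_{M+1}=\delta_0r/T.$$
The ratios of consecutive scales tend to zero, and $\Delta_J\ge\lambda R/T$. So the hypotheses hold for large $T$.

For $m<M$, (6) gives
$$\frac R{T\Delta_{m+1}}\le\frac\eta{\delta_0}\cdot\frac T{r^2}\le\frac\eta{\delta_0}T^{1-2\alpha_M},\qquad\frac{\lambda R\Delta_{m+1}^2}{\Delta_m}=\delta_0\sqrt\eta\,\ln T.$$
The corresponding summand of (3) is therefore at most $\sqrt{\eta/\delta_0}$. For $m=M$ the same two quantities equal $\eta/\delta_0$ and $\delta_0\sqrt\eta$.

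Thus $p=O(\sqrt\eta)$ uniformly in large $T$. For a small enough constant $\eta$ we obtain $L(\pi)\ge\varphi_{Z(M+1)}(p)>L$. ∎

### Proof of Theorem 2

Put $s=R/\sqrt T$. By taking $C$ large we may assume that $s$ and $T$ exceed any given constant. Note that $m^*\ge1$.

**Step 1: Upper bounds.** Let $M=\lceil m^*\rceil$ and $y_j=2^j\ln s+2j$. Run Mechanism 1 with
$$n_m=\lceil Te^{-y_{M-m}}\rceil,\qquad\ell_m=y_{M-m}.$$
We bound the terms of (2) in turn. Since $y_{M-1}\ge\frac12\ln T$, we have $n_1\le\sqrt T+1$.

For $m<M$ put $j=M-m-1$. We have $y_j-y_{j+1}/2=j-1$ and $y_{j+1}\le2^{j+2}\ln s$. Hence
$$n_{m+1}\sqrt{\ell_m/n_m}\le\big(\sqrt T\,e^{1-j}+1\big)\sqrt{2^{j+2}\ln s}.$$
These terms sum to $O(\sqrt{T\ln s})$, because $e>\sqrt2$ and $2^M\ln s\le2\ln T$.

Finally, $Te^{-\ell_m}/\sqrt{n_m}\le\sqrt T\,e^{-(M-m)}$ and $T/\sqrt{n_M}\le\sqrt{sT}$. The regret is therefore $O(\sqrt{sT})$, which is at most $R/2$ when $C$ is large. Lemma 3, with $q=R/(2T)$ for the mixed version, gives
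$$L^*(R)\le\ln Z(\lceil m^*\rceil),\qquad\epsilon^*(R)\le\ln\frac{2T}R+\ln Z(\lceil m^*\rceil).\tag{7}$$

**Step 2: Lower bounds with many scales.** Put $\bar s=\max\{s,\ln T\}$ and $\bar m=\log_2(\ln T/\ln\bar s)$. Then $\bar m/m^*\to1$ as $T\to\infty$, uniformly in $s\ge e$. Suppose first that $\bar m\ge4$.

A policy with regret at most $R$ has regret at most $\bar R=\bar s\sqrt T$. Put $Q=\bar s^2\sqrt T$, and apply Lemma 6 with the bound $\bar R$ and
$$J=\lfloor\bar m\rfloor-3,\qquad\lambda=\bar s,\qquad\Delta_m=\delta_0Q^{-1+2^{1-m}}.$$
We have $Q^{2^{1-J}}\ge T^{2^{-J}}\ge\bar s^8$. So consecutive scales differ by a factor of at least two, and
$$\Delta_J\ge\delta_0\bar s^8/Q\ge\bar s^4/Q=\lambda\bar R/T.$$

Moreover $\lambda\bar R\Delta_{m+1}^2/\Delta_m=\delta_0$ and $\bar R/(T\Delta_{m+1})\le1/\lambda$. Hence $p=O(J/\sqrt{\ln T})$. Since $J\le\log_2\ln T$, both $p$ and $p\ln Z(J)$ tend to zero as $T\to\infty$. Lemma 6 yields
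$$L^*(R)\ge\ln Z(J)-o(1),\qquad\epsilon^*(R)\ge\ln\frac TR+\ln Z(J)-O(1).\tag{8}$$
Here $J=\Theta(m^*)$, and $J/m^*\to1$ if $m^*\to\infty$.

**Step 3: The remaining range.** If $\bar m<4$, then $m^*=O(1)$ and the lower bound on $L^*$ is trivial. Apply Lemma 6 with $J=1$, $\Delta_1=\delta_0$ and $\lambda=\delta_0T/R\ge\delta_0C$. For large $C$ we have $p\le1/2$, and so $\epsilon^*(R)\ge\ln(T/R)-O(1)$.

All the claims now follow from (7), (8) and Lemma 1(a). ∎

### Proof of Theorem 3

**Step 1: The classical bound.** We recall why every policy has regret $\Omega(\sqrt{KT})$ when $T\ge K$. If all means are $1/2$, some arm $i$ has $\mathbb EN_i\le T/K$. The event $N_i\le3T/(2K)$ then has probability at least $1/3$. Raise the mean of $i$ by $x=\frac14\sqrt{K/T}$. By Lemma 5 the event still has probability at least $e^{-1}/9$. On it the regret is at least $xT/4$.

**Step 2: Lower bound.** For $T\le16K$, Step 1 suffices. Otherwise choose $\eta\le10^{-4}$ and $K_0$ so that $(K-1)\varphi_{M+1}(4\sqrt\eta)>bK$ for all $K\ge K_0$. This is possible because $b<\ln(M+1)$. By Lemma 2(b), a uniformly $bK$-private policy has leakage at most $bK$. Lemma 7 with $D=1/4$ shows that its regret exceeds $4\eta K(T/(16K))^{\alpha_M}$.

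**Step 3: Upper bound.** Put $z=(T/K)^{\alpha_M}$. Run the $1/T$-mixed Mechanism 1 with $n_m=\lceil z^{2-2^{1-m}}\rceil$ and $\ell_m=\ln2T$. Then
$$n_1\le2z,\qquad n_{m+1}/\sqrt{n_m}\le2z,\qquad T/\sqrt{n_M}\le Kz.$$
Lemma 3 with $C_0=1$ bounds the regret by $O(MKz\sqrt{\ln T})$. The privacy level is $\ln(TKM^{K-1})\le2\ln T+K\ln M$. This is at most $bK$ once $c\le(b-\ln M)/2$. ∎

### Proof of Theorem 4

**Step 1: Upper bound.** In Lemma 4 we have $D\le64\ell\min\{1,\kappa/\epsilon\}+\sqrt{K\ell/T}$. Together with the trivial bound $T$, this gives regret $O(\ell^{2/3}\Psi)$.

It remains to bound the regret from below by a constant times each term of $\Psi$. The term $\sqrt{KT}$ is given by Step 1 of the previous proof.

**Step 2: The first term.** When all means are $1/2$, some arm $i$ has $\mathbb EN_i\le T/K$. Raise its mean by $x=\frac12\min\{1,(\ln K)/\epsilon\}$. By privacy, its expected count becomes at most $e^{\epsilon x}T/K\le T/\sqrt2$. The regret is then at least $(1-2^{-1/2})xT$.

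**Step 3: The second term.** Put $D=\frac15\min\{1,\kappa/\epsilon\}$. If $D\le\sqrt{K/T}$, then $(KT^2D)^{1/3}\le\sqrt{KT}$, and the classical bound suffices.

Otherwise, suppose the regret is at most $10^{-4}(KT^2D)^{1/3}$. Lemma 7 with $M=1$ gives a prior on a cube of side $D$ with
$$I(\nu;a^T)\ge(K-1)\varphi_2(0.04)>0.49(K-1)>K/5.$$
By (1), this cube has diameter at most $DK/\kappa$. Lemma 2(b) then gives $I(\nu;a^T)\le\epsilon DK/\kappa\le K/5$, a contradiction. ∎
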